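\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tZ}{\tilde{Z}}

\begin{document}

\title{The Secrecy Capacity Region of Every Finite-Input Multiple-Access Wiretap Channel with Enough Non-Separable Public Side Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user multiple-access wiretap channel (MAC-WT) with non-cooperative encoders when each channel use is accompanied by $m$ uses of a side channel. The side channel is a second MAC-WT that supports no secrecy even for cooperative encoders. For example, it may be public, with the same output at the receiver and the wiretapper. The encoders share no messages or randomness and hear no output.

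First, for side channels satisfying a single-letter connectivity condition, we determine the secrecy capacity region for every finite-input main channel, degraded or not, once $m$ reaches a finite threshold. The threshold depends only on the side channel and the input alphabet sizes. The region is a simplex, and its sum rate is the Csisz\'ar--K\"orner expression $I(V;Y|U)-I(V;Z|U)$ of cooperative encoders, maximized under the sole restriction that the inputs be unconditionally independent.

Second, we show that a discrete public side channel has this property if and only if its transition law does not factor across any division of the users into two groups. For two users this gives a dichotomy: a discrete public side channel either never changes the secrecy sum capacity of a discrete main channel, or, used often enough, always brings it to the above value. Binary and Gaussian examples show that the entire secrecy rate can come from combining channels whose own secrecy capacities are zero.
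\end{abstract}

\section{Introduction}

Secret communication from a single sender is well understood. Wyner \cite{Wy} solved the degraded wiretap channel, and Csisz\'ar and K\"orner \cite{CK} showed that the secrecy capacity of a general one is $\max\,[I(V;Y)-I(V;Z)]$. Their formula is additive over parallel channels. Hence a single sender gains nothing from an extra channel that the wiretapper hears at least as well as the receiver.

For the multiple-access wiretap channel (MAC-WT), exact results are scarce. Tekin and Yener \cite{TY} found the secrecy sum capacity of the degraded Gaussian model, and Ekrem and Ulukus \cite{EU} gave outer bounds on its region. For general channels there are the inner bounds of Yassaee and Aref \cite{YA} and of Xu, Wong and Caire \cite{XWC}. For scalar Gaussian channels with generic gains, Xie and Ulukus \cite{XU} found the secure degrees of freedom.

Dai, Vinck, Zhuang and Luo \cite{DVZL} placed two versions of the model side by side. For cooperative encoders they obtained a formula for general channels, with equivocation bound $I(V;Y|U)-I(V;Z|U)$. For non-cooperative encoders they obtained bounds, and only for degraded channels. In their binary multiplier example the two secrecy capacity regions coincide. This raises the question of how much of the cooperative formula really needs cooperation. Wiese and Boche \cite{WB} recovered the cooperative sum capacity by giving the encoders conferencing links that the wiretapper cannot hear.

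This paper shows that the cooperative expression, restricted to independent inputs, is attained without any communication between the encoders and without any secret resource. It suffices that they also transmit, often enough, over a side channel which mixes their signals in the sense of Definition \ref{d4}. The wiretapper hears this channel at least as well as the receiver. The multiplier of \cite{DVZL} with a noiseless wiretapper is one example. We obtain the exact secrecy capacity region of the combination for every finite-input main channel, and we identify all discrete public side channels that have this effect. We know of no earlier capacity theorem for non-cooperative encoders that allows an arbitrary main channel. The region without a side channel is not determined here.

The question is modelled on the quantum capacity with symmetric side channels \cite{SSW} and on potential capacities \cite{WY}. Our examples exhibit superactivation, meaning that two channels of zero capacity have positive capacity together. This effect is known for the quantum capacity \cite{SY}, for the private capacity of quantum channels \cite{ZW,GHE}, for arbitrarily varying wiretap channels \cite{BS}, and for multiparty key agreement \cite{ACM}. Here the channels are classical and memoryless, and the wiretapper is passive.

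The code has two layers. In the outer layer the users send independent noise over the main channel, and an imaginary party who knows all of it runs the one-way key agreement of Ahlswede and Csisz\'ar \cite{AC}. The inner layer replaces this party by the side channel, which must announce a function of the users' private data and nothing else. Over a noiseless modular adder, such announcements are the additive randomized encodings of Halevi, Ishai, Kushilevitz and Rabin \cite{HIKR}. Bitansky, Erabelli, Garg and Ishai \cite{BEGI} proved that they exist for all functions. We use the gap between the individual and joint resolvability rates of a multiple-access channel \cite{St} to obtain a private AND gate from any side channel meeting our condition. From there we follow the route of \cite{BEGI}: a leaky selection gadget, amplification, and garbling \cite{FKN}. A constant rate is kept by algebraic-geometric secret sharing, as in \cite{CC,HIKN}. We claim no novelty for these cryptographic steps, but prove them in the form needed.

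Capital, lower case and calligraphic letters stand for random variables, their values and their alphabets. We write $X=(X_1,\ldots,X_K)$ and $\X=\X_1\times\cdots\times\X_K$, with $K\geq2$. A superscript $n$ denotes a block of length $n$. The distance between two laws is the total variation distance, normalized to lie in $[0,1]$. Logarithms are binary.

Section II defines the model and states the capacity theorem. Section III classifies the public side channels. Section IV treats binary and Gaussian examples, and Section V concludes. The main proofs are in the appendices.

\section{MAC-WT with Non-Cooperative Encoders and a Side Channel}

Definitions \ref{d1} to \ref{d4} describe the model, and Theorem \ref{T1} gives its secrecy capacity region.

\begin{definition}(\textbf{Channels})\label{d1}
A MAC-WT $W$ is a memoryless channel with inputs $X_k\in\X_k$, an output $Y$ at the receiver and an output $Z$ at the wiretapper. The input alphabets are finite, except for the main channel of Section IV-B. The output alphabets are finite sets or Euclidean spaces. The channel is \emph{discrete} if all alphabets are finite. For a second MAC-WT $B$ with the same users, one use of $W\times B^m$ consists of one use of $W$ and $m$ uses of $B$, with separate inputs and independent noises.
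\end{definition}

\begin{definition}(\textbf{Encoders and decoder})\label{d2}
The messages $M=(M_1,\ldots,M_K)$ are independent and uniform. Encoder $k$ maps $M_k$ and its own private randomness to all of its channel inputs. The private randomness of different encoders is independent, and no encoder observes any output. The decoder estimates $M$ from the receiver's outputs, with error probability $P_e$.
\end{definition}

\begin{definition}(\textbf{Secrecy capacity region})\label{d3}
The region $\mathcal{C}_s(W)$ consists of the nonnegative tuples $(R_1,\ldots,R_K)$ such that, for every $\epsilon>0$ and all large $n$, some code of length $n$ has rates at least $R_k-\epsilon$, $P_e\leq\epsilon$ and $I(M;Z^n)\leq\epsilon$. The largest sum rate in $\mathcal{C}_s(W)$ is $C_\Sigma(W)$.
\end{definition}

\begin{definition}(\textbf{Side channels})\label{d4}
Let $B$ be a MAC-WT with input $\tX=(\tX_1,\ldots,\tX_K)$ and outputs $\tY,\tZ$. It is a \emph{side channel} if $I(V;\tY)\leq I(V;\tZ)$ whenever $V\to\tX\to(\tY,\tZ)$, for any joint law of $(V,\tX)$. It is \emph{public} if $\tY=\tZ$. Distinct users $k$ and $l$ are \emph{adjacent} if some product law of $\tX$ gives
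\begin{equation}\label{adj}
I(\tX_k,\tX_l;\tY)>I(\tX_k;\tZ)+I(\tX_l;\tZ).
\end{equation}
A side channel is \emph{linked} if this graph on the users is connected.
\end{definition}

For example, the public binary multiplier $\tY=\tZ=\tX_1\cdots\tX_K$ is linked. So is the channel in which $\tZ=\tX_1\oplus\cdots\oplus\tX_K$ and the receiver sees $\tZ$ through a binary symmetric channel of any positive capacity. In both cases, (\ref{adj}) holds with $\tX_k,\tX_l$ uniform and the other inputs equal to $1$.

Define
\begin{equation}\label{cstar}
C^*(W)=\max\ \bigl[I(V;Y|U)-I(V;Z|U)\bigr],
\end{equation}
where the maximum is over the laws
\[
p(x_1)\cdots p(x_K)\,p(u,v|x_1,\ldots,x_K)\,W(y,z|x_1,\ldots,x_K).
\]
The inputs need not be independent given $U$ or $V$. The following theorem is proved in Appendices \ref{aconv}, \ref{adir} and \ref{acomp}.

\begin{theorem}\label{T1}
Let $B$ be a linked side channel and let $\X_1,\ldots,\X_K$ be finite. There is an integer $m_0$, depending only on $B$ and the sizes of these alphabets, such that for every MAC-WT $W$ with these input alphabets and every $m\geq m_0$,
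\[
\mathcal{C}_s(W\times B^m)=\{(R_1,\ldots,R_K):\ R_k\geq0,\ \ R_1+\cdots+R_K\leq C^*(W)\}.
\]
The inclusion $\subseteq$ holds for every side channel $B$ and every $m\geq0$.
\end{theorem}

\begin{remark}
We make several comments on Theorem \ref{T1}.
\begin{itemize}
\item The maximum in (\ref{cstar}) is attained with $|\mathcal{U}|,|\mathcal{V}|\leq|\X|$; see Appendix \ref{asize}.

\item All converses in this paper use only $I(M;Z^n)=o(n)$. The results therefore also hold under the equivocation criterion of \cite{DVZL}.

\item Encoders that share their messages and randomness have secrecy sum capacity $C_{co}(W)$, which is (\ref{cstar}) without the independence of the inputs \cite{CK,DVZL}. The side channel does not change this value, since $C_{co}$ is additive and $C_{co}(B)=0$. For $m\geq m_0$, the only remaining benefit of cooperation is thus the freedom to correlate the inputs.

\item Any one user can take the whole sum rate, even a user whose input has no effect on $W$.

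\item Let $\Phi$ be an upper bound on $C_\Sigma$ for all channels, with $\Phi(W\times W')\leq\Phi(W)+\Phi(W')$ and with $\Phi(B)=0$ for one linked side channel $B$. Then $\Phi(W)\geq\Phi(W\times B^{m_0})\geq C^*(W)$. So no converse of this kind can improve on $C^*$, even for the unassisted channel.
\end{itemize}
\end{remark}

Call $W$ \emph{translation invariant} if the $\X_k$ are abelian groups and, for each $u\in\X$, adding $u$ to the input has the same effect as applying fixed invertible maps to $Y$ and to $Z$. All linear channels over a finite field with additive noise or erasures are of this type.

\begin{corollary}
If $W$ is translation invariant, $B$ is a linked side channel and $m\geq m_0$, then $C_\Sigma(W\times B^m)=C_{co}(W)$.
\end{corollary}
\begin{IEEEproof}
Let $(V,X')$ attain $C_{co}(W)=\max\,[I(V;Y)-I(V;Z)]$. Let $U$ be uniform on $\X$ and independent of $(V,X')$, and put $X=X'+U$. Then $X$ is uniform, so its components are independent. Given each value of $U$, the difference of mutual informations equals $C_{co}(W)$. Hence $C^*(W)=C_{co}(W)$.
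\end{IEEEproof}

\section{MAC-WT with a Public Side Channel}

For public channels, the hypothesis of Theorem \ref{T1} is necessary and can be read off from the transition law. Write $T=\tY=\tZ$. A discrete public channel is \emph{separable} if the users can be divided into nonempty groups $\mathcal{K}_1$ and $\mathcal{K}_2$ so that
\begin{equation}\label{sep}
B(t|\tilde x)=\alpha(t,\tilde x_{\mathcal{K}_1})\,\beta(t,\tilde x_{\mathcal{K}_2})
\end{equation}
for some nonnegative functions $\alpha$ and $\beta$. The next theorem is proved in Appendix \ref{apub}.

\begin{theorem}\label{T2}
Let $B$ be a discrete public channel.
\begin{enumerate}
\item If $B$ is not separable, then it is linked, and Theorem \ref{T1} applies.
\item If $B$ is separable and $K=2$, then $C_\Sigma(W\times B^m)=C_\Sigma(W)$ for every discrete $W$ and every $m$.
\item If $B$ is separable and $K$ is arbitrary, then some discrete $W$ has $C^*(W)=\frac12$ and $C_\Sigma(W\times B^m)=0$ for every $m$.
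\end{enumerate}
\end{theorem}

\begin{remark}
For two users, $B$ is non-separable exactly when one of the matrices $[B(t|\tilde x_1,\tilde x_2)]_{\tilde x_1,\tilde x_2}$ has rank at least two. The strength and form of the interaction between the inputs affect only $m_0$. They do not affect the resulting region.
\end{remark}

\section{Binary and Gaussian MAC-WTs with Side Channels}

\subsection{The Binary Case}

Let the inputs of $W$ be bits. The receiver sees $X_1\oplus\cdots\oplus X_K$, erased with probability $1/K$. The wiretapper sees $(X_1,\ldots,X_K)$ with one uniformly chosen coordinate erased. Let $B$ be the public adder $T=\tX_1\oplus\cdots\oplus\tX_K$. Here a single use of $B$ is enough.

\begin{theorem}\label{T3}
For these channels $C_\Sigma(W)=C_\Sigma(B)=0$, while for every $m\geq1$,
\[
\mathcal{C}_s(W\times B^m)=\{(R_1,\ldots,R_K):\ R_k\geq0,\ \ R_1+\cdots+R_K\leq1-1/K\}.
\]
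\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{aex}.
\end{IEEEproof}

The value $1-1/K$ is the sum capacity of $W$ with no wiretapper at all. Appendix \ref{aex} also shows that $W$ alone supports no secrecy if the encoders share all messages but randomize independently. The common randomness used in the cooperative code of \cite{DVZL} is therefore essential to the formula given there.

\subsection{The Gaussian Case}

Let $W$ be given by
\[
Y=HX+N,\qquad Z=GX+N',
\]
where $X\in\mathbb{R}^K$, $H$ and $G$ are real matrices, and $N,N'$ are standard Gaussian vectors. User $k$ satisfies $\frac1n\sum_iE[X_{k,i}^2]\leq P_k$. For a positive semidefinite matrix $S$, put
\[
C_G(S)=\max_{0\preceq Q\preceq S}\ \frac12\log\frac{\det(I+HQH^{\mathsf T})}{\det(I+GQG^{\mathsf T})}.
\]
This is the secrecy capacity of a single $K$-antenna sender under the covariance constraint $S$ \cite{LS}.

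\begin{theorem}\label{T4}
For every linked side channel $B$,
\[
\lim_{m\to\infty}C_\Sigma(W\times B^m)=C_G\bigl(\mathrm{diag}(P_1,\ldots,P_K)\bigr).
\]
In particular, if $Y=X_1+\cdots+X_K+N$, $Z=X+N'$ and all $P_k=P$, then $C_\Sigma(W)=0$ and the limit equals $\frac12\log\frac{1+KP}{1+P}$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{aex}.
\end{IEEEproof}

The side channel may itself be Gaussian: take $T=\tX_1+\cdots+\tX_K+\tilde N$ with inputs $\pm a$, $a>0$, and standard Gaussian noise. Let $\tX_k,\tX_l$ be uniform and fix the other inputs. The posterior law of $(\tX_k,\tX_l)$ contains the factor $e^{-\tilde x_k\tilde x_l}$, so $I(\tX_k;\tX_l|T)>0$. For a public channel this inequality is the same as (\ref{adj}).

\section{Conclusion}

We have determined the secrecy capacity region of every finite-input MAC-WT used together with sufficiently many copies of a linked side channel. The region is given by the cooperative formula with independent inputs. Among discrete public channels, exactly the non-separable ones have this effect for every main channel. The threshold $m_0$ given by the proof is large. Its least value, and the region for smaller $m$, including $m=0$, are not determined here beyond the examples.

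\appendices

\section{Proof of the Converse Part of Theorem \ref{T1}}\label{aconv}

Consider a code of length $n$ for $W\times B^m$. List its $n'=n(m+1)$ uses of $W$ and $B$ in any order, and let use $i$ have input $\bar X_i$ and outputs $\bar Y_i,\bar Z_i$. Put $U_i=(\bar Y^{i-1},\bar Z_{i+1}^{n'})$. Then
\begin{align}
n\sum_kR_k&\stackrel{(a)}{\leq}I(M;\bar Y^{n'})-I(M;\bar Z^{n'})+o(n)\nonumber\\
&\stackrel{(b)}{=}\sum_{i=1}^{n'}\bigl[I(M;\bar Y_i|U_i)-I(M;\bar Z_i|U_i)\bigr]+o(n).\label{conv}
\end{align}
Step (a) follows from Fano's inequality and the secrecy condition. For (b), the $i$th summand equals $I(M;\bar Y^i,\bar Z_{i+1}^{n'})-I(M;\bar Y^{i-1},\bar Z_i^{n'})$, so the sum telescopes.

The channels are memoryless and there is no feedback, so $(U_i,M)\to\bar X_i\to(\bar Y_i,\bar Z_i)$. The $K$ components of $\bar X_i$ are independent. Each use of $W$ therefore contributes at most $C^*(W)$. Each use of $B$ contributes at most zero, by Definition \ref{d4} applied for each value of $U_i$. Hence $\sum_kR_k\leq C^*(W)$.

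\section{Proof of the Direct Part of Theorem \ref{T1}}\label{adir}

\subsection{Preliminaries}

Let $F$ be a function on a product $\A_1\times\cdots\times\A_K$ of finite sets, where user $k$ holds the argument $a_k$. An \emph{$(\ell,\epsilon)$-encoding} of $F$ over $B$ consists of independent stochastic maps $a_k\mapsto\tX_k^\ell$, a decoder, and a law $\mu_o$ for each value $o$ of $F$. For every $a=(a_1,\ldots,a_K)$ we require that
\begin{itemize}
\item the decoder recovers $F(a)$ from $\tY^\ell$ with error probability at most $\epsilon$;
\item the law of $\tZ^\ell$ is within distance $\epsilon$ of $\mu_{F(a)}$.
\end{itemize}
Let $F^n$ denote $F$ applied separately to $n$ argument tuples. The following lemma is proved in Appendix \ref{acomp}.

\begin{lemma}\label{L1}
For every linked side channel $B$ and every such $F$, there is an integer $m_0$ such that $F^n$ has an $(m_0n,\,m_02^{-n})$-encoding for all large $n$.
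\end{lemma}

We apply it to one function. Put $d=\lceil\log|\X|\rceil$. User $k$ holds $x_k\in\X_k$ and $t_k\in\F_2^d$. User 1 also holds a table $\gamma:\X\to\F_2^d\times\F_2^d$. Let
\begin{equation}\label{func}
F=\bigl(\gamma(x_1,\ldots,x_K),\ t_1+\cdots+t_K\bigr).
\end{equation}
This function depends only on the input alphabets, so the resulting $m_0$ does not depend on the transition law of $W$. Further uses of $B$ can be left idle, so we take $m=m_0$.

Fix a law attaining (\ref{cstar}), with $\mathcal{U},\mathcal{V}\subseteq\F_2^d$. Put $H_Y=H(V|U,Y)$ and $H_Z=H(V|U,Z)$, so that $C^*(W)=H_Z-H_Y$. We may assume that this is positive. Take $\delta>0$ and rates with $\sum_kR_k\leq C^*(W)-2\delta$, and set
\[
n_1=\lceil n(H_Y+\delta)\rceil,\qquad n_2=\sum_k\lfloor nR_k\rfloor.
\]
For large $n$ we have $n_1+n_2\leq n(H_Z-\delta)+1\leq nd$.

\begin{lemma}\label{L2}
Let $(U^n,V^n,Y^n,Z^n)$ be i.i.d. with the chosen law, and view $V^n$ as a vector in $\F_2^{nd}$. There are $c>0$ and, for all large $n$, binary matrices $L_1$ and $L_2$ with $n_1$ and $n_2$ rows such that:
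\begin{enumerate}
\item $V^n$ can be recovered from $(U^n,Y^n,L_1V^n)$ with error probability at most $2^{-cn}$;
\item $(L_1V^n,L_2V^n,U^n,Z^n)$ is within distance $2^{-cn}$ of the law in which the first two entries are jointly uniform and independent of $(U^n,Z^n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
This is the usual hashing argument. Choose the matrices independently and uniformly. The decoder looks for a sequence with the right hash value among the at most $2^{n(H_Y+\delta/2)}$ sequences of conditional probability at least $2^{-n(H_Y+\delta/2)}$. Its expected error probability is at most
\[
\Pr\{-\log p(V^n|U^n,Y^n)>n(H_Y+\delta/2)\}+2^{-n\delta/2}.
\]
For each value of $(U^n,Z^n)$, apply the leftover hash lemma \cite{HILL} to the sequences of conditional probability at most $2^{-n(H_Z-\delta/2)}$. The expected distance in 2) is then at most
\[
\Pr\{-\log p(V^n|U^n,Z^n)<n(H_Z-\delta/2)\}+2^{-n\delta/4}.
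\]
Both probabilities decay exponentially by Chernoff's bound, because the summands are nonnegative and $E[1/p(V|U,Y)]\leq|\mathcal{V}|$. Some pair of matrices makes the sum of the error and the distance at most its expectation.
\end{IEEEproof}

\subsection{Coding Construction}

\begin{itemize}
\item (\textbf{Inputs of the main channel}) User $k$ sends $X_{k,1},\ldots,X_{k,n}$, drawn i.i.d. from $p(x_k)$ independently of its message.

\item (\textbf{Auxiliary sequences}) For each time $i$, user 1 independently draws a table $\Gamma_i$ whose entries $\Gamma_i(x)$ have the laws $p(u,v|x)$, and a uniform mask $A_i\in\F_2^d$. Define $(U_i,V_i)=\Gamma_i(X_{1,i},\ldots,X_{K,i})$. Then $(U^n,V^n,Y^n,Z^n)$ is i.i.d. with the chosen law. No user needs to know $U^n$ or $V^n$.

\item (\textbf{Messages}) Let $M\in\F_2^{n_2}$ be the concatenation of the messages. Let $\bar M_k$ agree with $M$ on the block of user $k$ and vanish elsewhere. The users form the following vectors of $\F_2^{nd}$, padded with zeros:
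\[
t_1^n=(L_1A^n,\ L_2A^n+\bar M_1,\ 0),\qquad t_k^n=(0,\ \bar M_k,\ 0)\quad(k\geq2).
\]

\item (\textbf{Inputs of the side channel}) The users run the encoding of $F^n$ from Lemma \ref{L1}. The arguments in position $i$ are $(X_{k,i},t_{k,i})$ and the table $x\mapsto\Gamma_i(x)+(0,A_i)$. Each argument is known to the user who must supply it.
\end{itemize}

\subsection{Proof of the Achievability}

Apart from padding, the value of $F^n$ is
\[
O=(U^n,\ V^n+A^n,\ L_1A^n,\ L_2A^n+M).
\]
By linearity, $O$ is in one-to-one correspondence with
\[
O'=(U^n,\ V^n+A^n,\ L_1V^n,\ L_2V^n+M).
\]
The receiver decodes $O$, recovers $V^n$ by Lemma \ref{L2}, and subtracts $L_2V^n$. Thus $P_e\leq m_02^{-n}+2^{-cn}$.

For secrecy, note that $V^n+A^n$ is uniform and independent of $(M,U^n,V^n,Z^n)$, and that $M$ is independent of $(U^n,V^n,Z^n)$. By part 2) of Lemma \ref{L2}, $(M,O,Z^n)$ is therefore within distance $2^{-cn}$ of a law in which $M$ is uniform and independent of $(O,Z^n)$.

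Given all the arguments of $F^n$, the output $\tZ^{m_0n}$ is independent of $(M,Z^n)$, and its law is within distance $m_02^{-n}$ of $\mu_O$. Replacing it by a sample from $\mu_O$ changes the joint law by at most this amount. So $(M,Z^n,\tZ^{m_0n})$ is within distance $\tau=m_02^{-n}+2^{-cn}$ of a law in which $M$ is uniform and independent of the other two entries. It is then within $2\tau$ of the product of the laws of $M$ and $(Z^n,\tZ^{m_0n})$. The continuity bound for entropy \cite[Lemma 1]{Cs} gives
\[
I(M;Z^n,\tZ^{m_0n})=O\bigl(\tau\,(n+\log(1/\tau))\bigr)\to0.
\]
Letting $\delta\to0$ completes the proof.

\section{Proof of Lemma \ref{L1}}\label{acomp}

We use two composition rules.

First, encodings run independently form an encoding of the tuple of their functions. The lengths add and the errors add.

Second, say that $F$ \emph{reduces to $G$ with error $\eta$} if there are independent stochastic maps $a_k\mapsto b_k$ such that, for every $a$, the value $F(a)$ can be recovered from $G(b)$ with error probability at most $\eta$, and the law of $G(b)$ is within distance $\eta$ of a law $\nu_{F(a)}$. An $(\ell,\epsilon)$-encoding of $G$ then gives an $(\ell,\epsilon+\eta)$-encoding of $F$. The required law for the value $o$ is the mixture $\sum_{o'}\nu_o(o')\mu_{o'}$.

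Call a function \emph{encodable} if for every $\epsilon>0$ it has an $(\ell,\epsilon)$-encoding for some $\ell$. Users on whom a function does not depend may still transmit in its encoding.

\subsection{The Product of Two Bits Held by Adjacent Users}

Let $k$ and $l$ be adjacent. Fix a product law satisfying (\ref{adj}), and choose numbers with
\[
\rho_k>I(\tX_k;\tZ),\qquad\rho_l>I(\tX_l;\tZ),\qquad\rho_k+\rho_l<\theta<I(\tX_k,\tX_l;\tY).
\]
Since $B$ is a side channel, we also have $\rho_k>I(\tX_k;\tY)$ and $\rho_l>I(\tX_l;\tY)$. Draw codebooks $\mathcal{B}_k$ and $\mathcal{B}_l$ of $\lceil2^{\ell\rho_k}\rceil$ and $\lceil2^{\ell\rho_l}\rceil$ words of length $\ell$, with i.i.d. letters from the respective input laws.

Each of the two users sends a uniformly chosen codeword if its bit is $1$, and a fresh i.i.d. sequence if its bit is $0$. All other users send i.i.d. sequences. The receiver declares $1$ if some pair $(w,w')\in\mathcal{B}_k\times\mathcal{B}_l$ has
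\begin{equation}\label{test}
p(\tY^\ell|w,w')>2^{\ell\theta}\,p(\tY^\ell).
\end{equation}
Here $p$ is computed under the i.i.d. law, with the other users averaged out.

The soft covering lemma \cite{HV,Cu} states that a random codebook of rate above the mutual information of a memoryless channel produces an output law whose expected distance from the i.i.d. output law tends to zero. So if exactly one bit is $1$, each of $\tY^\ell$ and $\tZ^\ell$ has vanishing expected distance from its i.i.d. law. If both bits are $0$, these laws are exactly i.i.d.

Under the i.i.d. law of $\tY^\ell$, Markov's inequality bounds the probability of declaring $1$ by $|\mathcal{B}_k||\mathcal{B}_l|2^{-\ell\theta}$, which tends to zero. If both bits are $1$, the transmitted pair satisfies (\ref{test}) with probability tending to one, on average over the codebooks, by the law of large numbers.

Fix codebooks for which the four distances and this last failure probability are all small. Let $\mu_0$ be the i.i.d. law of $\tZ^\ell$, and let $\mu_1$ be its actual law when both bits are $1$. This shows that the product of the two bits is encodable.

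\subsection{From Products to All Functions of Two Users}

Suppose that the product of bits held by users $k$ and $l$ is encodable. We show that every function $G(a_k,a_l)$ is encodable. By treating output bits separately, we may assume that $G$ is binary. We may also assume $|\A_l|\geq2$. Arithmetic is in $\F_2$.

Fix an integer $r$. Independently for each $x\in\A_l$, user $l$ draws bits $b_{x,1},\ldots,b_{x,r}$ uniformly subject to $\sum_jb_{x,j}=\mathbf{1}\{a_l=x\}$. User $k$ draws bits $c_{x,j}$ uniformly subject to $\sum_{x,j}c_{x,j}=0$. Put
\[
o_{x,j}=G(a_k,x)\,b_{x,j}+c_{x,j}.
\]
Consider the list of all pairs
\begin{equation}\label{pairs}
\bigl(o_{x,j}b_{x,j},\ o_{x,j}(1+b_{x,j})\bigr)=\bigl((G(a_k,x)+c_{x,j})\,b_{x,j},\ c_{x,j}(1+b_{x,j})\bigr).
\end{equation}
The right side shows that each entry is a product of one bit of user $k$ and one bit of user $l$. The sum of all entries is $\sum_{x,j}o_{x,j}=G(a_k,a_l)$.

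Whatever the array $b$, the array $o$ is uniform subject to this sum. Hence $o$ and $b$ are independent. The list (\ref{pairs}) is a function of $o$ and of those $b_{x,j}$ for which $o_{x,j}=1$. Except with probability at most $|\A_l|2^{-r}$, every row $(o_{x,j})_j$ contains a zero. For any such $o$, the bits $b_{x,j}$ that appear omit at least one bit of each row, so they are independent and uniform.

The list is therefore within distance $|\A_l|2^{-r}$ of the list obtained by making all of $b$ uniform, whose law depends only on $G(a_k,a_l)$. So $G$ reduces to finitely many products with error $|\A_l|2^{-r}$. As $r$ is arbitrary, $G$ is encodable.

\subsection{Arbitrary Pairs of Users}

By the previous two subsections, the sum of bits held by adjacent users is encodable. Let any two users hold bits $a$ and $b$, and join them by a path. The intermediate users draw uniform bits $r_1,\ldots,r_s$. The sums $a+r_1,\ r_1+r_2,\ \ldots,\ r_s+b$ are uniform subject to having total $a+b$. Hence $a+b$ is encodable.

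We pass to the product as in \cite{HIKR}. Each of the two users takes the zero vector of $\F_2^r$ if its bit is $1$, and a uniform vector otherwise. The sum of the two vectors is zero if $ab=1$ and uniform if $ab=0$. So $ab$ reduces to $r$ sums with error $2^{-r}$. By the previous subsection, every function of any two users is encodable.

\subsection{Constant Rate}

Let user 1 hold $a,c\in\F_2^n$, and let another user hold $b\in\F_2^n$. We show that $(a_ib_i+c_i)_{i\leq n}$ has an $(\ell_0n,2^{-n})$-encoding for all large $n$, where the integer $\ell_0$ depends only on $B$.

\emph{The inner encoding.} Put $q=256$ and $\epsilon=2^{-13}$. Fix an $(\ell,\epsilon/q^2)$-encoding of $G(\xi)=\xi_1\xi_3+\xi_2$ on $\F_q^3$, where user 1 holds $\xi_1,\xi_2$ and the other user holds $\xi_3$. Let $\pi_\xi$ be the law of the wiretapper's output.

Each value $o$ has $q^2$ preimages. So the minimum of $\mu_o$ and all the $\pi_\xi$ with $G(\xi)=o$ is a measure of mass at least $1-\epsilon$. Let $\mu'_o$ be its normalization. Then $(1-\epsilon)\mu'_{G(\xi)}\leq\pi_\xi$, and so
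\begin{equation}\label{mix}
\pi_\xi=(1-\epsilon)\mu'_{G(\xi)}+\epsilon\lambda_\xi
\end{equation}
for some probability laws $\lambda_\xi$.

\emph{The outer code.} Garcia and Stichtenoth \cite{GS} construct function fields over $\F_{256}$ whose genera tend to infinity with bounded consecutive ratios, and for which the number of rational places divided by the genus tends to $15$. Thus, for an absolute constant $\kappa$ and all large $n$, there is one of genus $g\in[n,\kappa n]$ with distinct rational places
\[
P_\infty,\quad Q_1,\ldots,Q_g,\quad P_1,\ldots,P_{12g}.
\]
Let $\mathcal{L}(r)$ be the Riemann--Roch space of the divisor $rP_\infty$. We use two facts.
\begin{itemize}
\item[(i)] Evaluation of $\mathcal{L}(4g)$ at any $2g$ or fewer of the places $Q_i,P_j$ is surjective. This follows from the Riemann--Roch theorem, since $4g-2g>2g-2$.
\item[(ii)] A nonzero element of $\mathcal{L}(8g)$ has at most $8g$ zeros.
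\end{itemize}

Pad $a,b,c$ with zeros to length $g$. User 1 draws $f\in\mathcal{L}(4g)$ and $e\in\mathcal{L}(8g)$ independently and uniformly, subject to $f(Q_i)=a_i$ and $e(Q_i)=c_i$ for all $i$. The other user draws $h\in\mathcal{L}(4g)$ uniformly subject to $h(Q_i)=b_i$. For each $j\leq12g$ they run the inner encoding independently on
\[
\xi^{(j)}=(f(P_j),\,e(P_j),\,h(P_j)).
\]
Its value is $w(P_j)$, where $w=fh+e\in\mathcal{L}(8g)$. The total length is at most $12\kappa\ell n$.

\emph{Decoding.} Given $f,e,h$, the runs fail independently, each with probability at most $\epsilon$. The probability of $g$ or more failures is at most $2^{12g}\epsilon^g=2^{-g}$. By (ii), distinct elements of $\mathcal{L}(8g)$ differ at $4g$ or more of the $P_j$. With fewer than $g$ failures the receiver therefore finds $w$, and hence $w(Q_i)=a_ib_i+c_i$.

\emph{Privacy.} Given $f$ and $h$, the function $w$ is uniform on $\{w\in\mathcal{L}(8g):w(Q_i)=a_ib_i+c_i\text{ for all }i\}$. So $f,h,w$ are independent, and the law of $w$ depends only on $(a_ib_i+c_i)_i$.

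By (\ref{mix}), the wiretapper's output can be generated as follows. Form a set $J$, independent of $f,h,w$, by including each $j$ independently with probability $\epsilon$. Sample run $j$ from $\mu'_{w(P_j)}$ if $j\notin J$, and from $\lambda_{\xi^{(j)}}$ if $j\in J$. Since $e=w-fh$, this uses only $w$, $J$ and $(f(P_j),h(P_j))_{j\in J}$.

When $|J|\leq g$, fact (i) shows that these last values are independent and uniform. Replacing them by uniform values for every $J$ gives a law that depends only on $(a_ib_i+c_i)_i$. Its distance from the true law is at most $\Pr\{|J|>g\}\leq2^{-g}\leq2^{-n}$.

\subsection{Arbitrary Functions of $K$ Users}

We reduce any $F$, with zero error, to finitely many functions of the form $ab+c$ just treated. The reduction is a garbled table in the manner of \cite{FKN}.

Write the values of $F$ as binary strings of a fixed length. For $k\geq2$ identify $\A_k$ with a cyclic group, and put $\A'=\A_2\times\cdots\times\A_K$. User 1 draws a uniform shift $\sigma\in\A'$ and independent uniform strings $r_k(j)$, for $k\geq2$ and $j\in\A'$. It forms the table and the labels
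\[
D(j)=F(a_1,j-\sigma)+\sum_{k\geq2}r_k(j),\qquad
\Lambda_k(x)=\Bigl(x+\sigma_k,\ \bigl(r_k(j)\bigr)_{j:\,j_k=x+\sigma_k}\Bigr).
\]
Consider the tuple $(D,\Lambda_2(a_2),\ldots,\Lambda_K(a_K))$. It contains $j^*=(a_2,\ldots,a_K)+\sigma$ and every $r_k(j^*)$, so it determines $F(a)$.

The index $j^*$ is uniform, and the disclosed strings $r_k(j)$ are independent and uniform given $j^*$. Every $j\neq j^*$ has an undisclosed string of its own, so the entries $D(j)$, $j\neq j^*$, are uniform and independent of each other and of the labels. The remaining entry $D(j^*)$ is determined by $F(a)$ and the labels. Hence the law of the tuple depends only on $F(a)$.

To deliver the labels, write them as binary strings of fixed length. For each $k\geq2$, user 1 draws strings $c_{k,x}$, $x\in\A_k$, uniformly subject to $\sum_xc_{k,x}=0$. The strings
\[
\Lambda_k(x)\,\mathbf{1}\{a_k=x\}+c_{k,x},\qquad x\in\A_k,
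\]
are then uniform subject to having sum $\Lambda_k(a_k)$. Each of their bits has the form $ab+c$, with $a,c$ held by user 1 and $b$ by user $k$. Each bit of $D$ has this form with $a=0$.

Let $s$ be the total number of these bits. Apply the reduction independently in each of the $n$ positions, and use the constant-rate encoding once for each of the $s$ bits. This gives an $(s\ell_0n,\,s2^{-n})$-encoding of $F^n$. Lemma \ref{L1} follows with $m_0=s\ell_0$.

\section{Size Constraints of the Auxiliary Random Variables in Theorem \ref{T1}}\label{asize}

For a law $p$ on $\X$, let $\phi(p)=I(X;Y)-I(X;Z)$. This function is continuous. For arbitrary $(U,V)\to X\to(Y,Z)$,
\[
I(V;Y|U)-I(V;Z|U)=E\,\phi(p_{X|U})-E\,\phi(p_{X|U,V}).
\]
Let $\check\phi$ be the lower convex envelope of $\phi$, which is continuous on the simplex. Given $U=u$, the best choice of $V$ yields $(\phi-\check\phi)(p_{X|U=u})$. By the Fenchel--Eggleston theorem, applied to the graph of $\phi$ in $\mathbb{R}^{|\X|}$, this needs at most $|\X|$ values of $V$. The same theorem, applied to the graph of $\phi-\check\phi$, reduces $U$ to at most $|\X|$ values. Both reductions preserve the law of $X$, and hence the independence of its components. The maximum exists by compactness.

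\section{Proof of Theorem \ref{T2}}\label{apub}

\textbf{(Part 1)} For independent inputs,
\[
I(\tX_k,\tX_l;T)-I(\tX_k;T)-I(\tX_l;T)=I(\tX_k;\tX_l|T).
\]
Suppose that $B$ is not linked. Then the users split into nonempty groups $\mathcal{K}_1,\mathcal{K}_2$ such that $\tX_k$ and $\tX_l$ are independent given $T$, for all $k\in\mathcal{K}_1$, $l\in\mathcal{K}_2$ and every product input law. Fix $t$ with $B(t|\cdot)\not\equiv0$, and consider the polynomial
\[
\Psi(z)=\sum_{\tilde x}B(t|\tilde x)\prod_kz_k(\tilde x_k)
\]
in positive variables $z_k(x)=e^{\theta_k(x)}$.

Take the input laws proportional to the $z_k$. The mixed derivative of $\ln\Psi$ with respect to $\theta_k(x)$ and $\theta_l(x')$ is the covariance, given $T=t$, of $\mathbf{1}\{\tX_k=x\}$ and $\mathbf{1}\{\tX_l=x'\}$. It vanishes identically for $k\in\mathcal{K}_1$ and $l\in\mathcal{K}_2$. Writing $z=(z',z'')$ for the two groups of variables, we get
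\[
\Psi(z',z'')\,\Psi(\mathbf{1},\mathbf{1})=\Psi(z',\mathbf{1})\,\Psi(\mathbf{1},z'').
\]
Comparing coefficients gives (\ref{sep}), so $B$ is separable.

\textbf{(Part 2)} We first recall that, for independent pairs $(V_1,X_1^n)$ and $(V_2,X_2^n)$,
\begin{equation}\label{known}
I(V_1,V_2;Y^n)-I(V_1,V_2;Z^n)\leq nC_\Sigma(W).
\end{equation}
Write the left side as $\Delta_1+\Delta_2$, where
\[
\Delta_1=I(V_1;Y^n)-I(V_1;Z^n),\qquad\Delta_2=I(V_2;Y^n|V_1)-I(V_2;Z^n|V_1).
\]
If $\Delta_2\leq0$, let user 2 send noise and let user 1 use a single-user wiretap code \cite{CK,Cs} for $W^n$. If $\Delta_1\leq0$, fix the best value of $V_1$ and let user 2 use such a code.

Otherwise we use the inner bound of \cite{YA} (see also \cite[Theorem 3.1]{WB}). Over $W^n$ it achieves all nonnegative pairs with
\begin{gather*}
R_1\leq I(V_1;Y^n|V_2)-I(V_1;Z^n),\qquad R_2\leq I(V_2;Y^n|V_1)-I(V_2;Z^n),\\
R_1+R_2\leq\Delta_1+\Delta_2.
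\end{gather*}
Since $V_1$ and $V_2$ are independent, $(\Delta_1,\Delta_2)$ is such a pair. This proves (\ref{known}).

Now take a code for $W\times B^m$. As in step (a) of (\ref{conv}),
\[
n(R_1+R_2)\leq I(M;Y^n|T^{mn})-I(M;Z^n|T^{mn})+o(n).
\]
By (\ref{sep}), the pairs $(M_1,X_1^n)$ and $(M_2,X_2^n)$ remain independent given each value of $T^{mn}$. The conditioning does not alter the channel $W^n$. Applying (\ref{known}) with $V_k=M_k$ gives $R_1+R_2\leq C_\Sigma(W)$. The reverse inequality follows by leaving $B$ idle.

\textbf{(Part 3)} Choose one user from each group in (\ref{sep}). Let $W$ be the two-user channel of Theorem \ref{T3} for these users, with trivial inputs for the others. Then $C^*(W)=\frac12$ and $C_\Sigma(W)=0$, as shown in Appendix \ref{aex}. Merging each group into a single user cannot decrease the secrecy sum capacity. Part 2 now gives $C_\Sigma(W\times B^m)=0$.

\section{Proof of Theorem \ref{T3} and Theorem \ref{T4}}\label{aex}

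\subsection{Proof of Theorem \ref{T3}}

A public channel has $C_\Sigma=0$ by the converse of Theorem \ref{T1}. For $W$, let $Z_k$ be the $k$th coordinate of $Z$. It is $X_k$ erased with probability $1/K$. Given the other inputs $X_{-k}$, the output $Y$ is an observation of $X_k$ of the same kind. By the independence of the users,
\begin{align}
I(M;Y^n)&\leq\sum_kI(M_k;Y^n,X_{-k}^n,M_1,\ldots,M_{k-1})\nonumber\\
&=\sum_kI(M_k;Z_k^n)\leq\sum_kI(M_k;Z^n)\leq I(M;Z^n).\label{zero}
\end{align}
Hence $C_\Sigma(W)=0$.

We have $C^*(W)\leq\max I(X;Y)=1-1/K$, which gives the converse for $W\times B^m$. Equality holds with uniform inputs, constant $U$ and $V=X_1\oplus\cdots\oplus X_K$, since this $V$ is independent of $Z$.

For achievability with $m=1$, take a binary linear code that is reliable over the erasure channel with erasure probability $1/K$. Its rate may be any number below $1-1/K$. Divide the information bits among the users, and let $c_k$ be the codeword of user $k$'s bits, with the other information bits set to zero. User $k$ sends a uniform $X_k^n$ over $W$ and $X_k^n\oplus c_k$ over $B$. Then $T^n=V^n\oplus c$, where $c$ is the codeword of $M$. The receiver sees $c$ through the erasure channel. Since $V^n$ is uniform and independent of $(M,Z^n)$, we have $I(M;Z^n,T^n)=0$.

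Finally, suppose that every encoder knows all of $M$, but that the $X_k^n$ are independent given $M$. Let $E$ be the set of times at which $Y$ is not erased. Then
\[
I(M;Y^n)\leq I(M;X_{1,E},\ldots,X_{K,E}|E)\leq\sum_kI(M;X_{k,E}|E)=\sum_kI(M;Z_k^n)\leq K\,I(M;Z^n).
\]
So the secrecy rate over $W$ alone is still zero.

\subsection{Proof of Theorem \ref{T4}}

Put $S=\mathrm{diag}(P_1,\ldots,P_K)$. By \cite{LS}, $C_G(S')$ is the secrecy capacity under the constraint $E[XX^{\mathsf T}]\preceq S'$, and it equals the maximum of $I(V;Y)-I(V;Z)$ under that constraint. It is monotone in $S'$, and concave by time sharing. Mutual information is unchanged by a shift of the input. So a use of $W$ contributes to (\ref{conv}) at most
\[
E\,C_G\bigl(\mathrm{Cov}(\bar X_i|U_i)\bigr)\leq C_G\bigl(\mathrm{Cov}(\bar X_i)\bigr).
\]
The matrices $\mathrm{Cov}(\bar X_i)$ are diagonal, so their average over the uses of $W$ is at most $S$. Concavity gives $C_\Sigma(W\times B^m)\leq C_G(S)$.

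For achievability, let $Q$ attain $C_G(S)$. Put $X=U+X'$ with independent $U\sim\mathcal{N}(0,S-Q)$ and $X'\sim\mathcal{N}(0,Q)$. The components of $X$ are independent, and $I(X;Y|U)-I(X;Z|U)=C_G(S)$.

Replace $U$ by a finite quantization $\hat U$. As it is refined, $I(X;Y|\hat U)=I(X;Y)-I(\hat U;Y)$ tends to $I(X;Y|U)$, and likewise for $Z$. Next, round each $X_k$ toward zero onto a finite grid. This preserves independence and the power constraints, and the rounded vector tends to $X$ in mean square as the grids grow. Differential entropy after adding Gaussian noise is continuous under mean square convergence \cite{PW}. We apply this for each of the finitely many values of $\hat U$.

Taking $V$ to be the rounded input, we obtain a law of the form (\ref{cstar}), with finite inputs, whose value is arbitrarily close to $C_G(S)$. The code of Appendix \ref{adir} works for any such law. Its inputs to $W$ are i.i.d. with the given marginals, so it meets the power constraints. This proves the limit formula.

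In the special case, knowing $X_{-k}$ turns $Y$ into $X_k$ plus unit Gaussian noise, which is the same channel as $X_k\to Z_k$. So (\ref{zero}) applies and $C_\Sigma(W)=0$. Let $v=(1,\ldots,1)^{\mathsf T}/\sqrt K$ and $t=v^{\mathsf T}Qv\leq P$. Since $\det(I+Q)\geq1+t$, the ratio in the definition of $C_G$ is at most
\[
\frac{1+Kt}{1+t}\leq\frac{1+KP}{1+P}.
\]
Equality holds for $Q=Pvv^{\mathsf T}$.

\begin{thebibliography}{99}

\bibitem{Wy} A. D. Wyner, ``The wire-tap channel,'' {\sl Bell Syst. Tech. J.}, vol. 54, no. 8, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' {\sl IEEE Trans. Inf. Theory}, vol. 24, no. 3, 1978.

\bibitem{TY} E. Tekin and A. Yener, ``The Gaussian multiple access wire-tap channel,'' {\sl IEEE Trans. Inf. Theory}, vol. 54, no. 12, 2008.

\bibitem{EU} E. Ekrem and S. Ulukus, ``On the secrecy of multiple access wiretap channel,'' in {\sl Proc. Allerton Conf.}, 2008.

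\bibitem{YA} M. H. Yassaee and M. R. Aref, ``Multiple access wiretap channels with strong secrecy,'' in {\sl Proc. IEEE Inf. Theory Workshop}, 2010.

\bibitem{XWC} H. Xu, K.-K. Wong and G. Caire, ``MAC wiretap channels with confidential and open messages: Improved achievable region and low-complexity precoder design,'' arXiv:2209.05403.

\bibitem{XU} J. Xie and S. Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' {\sl IEEE Trans. Inf. Theory}, vol. 60, no. 6, 2014.

\bibitem{DVZL} B. Dai, A. J. Han Vinck, Z. Zhuang and Y. Luo, ``Information-theoretical security for several models of multiple-access channel,'' arXiv:1208.1697.

\bibitem{WB} M. Wiese and H. Boche, ``Strong secrecy for multiple access channels,'' arXiv:1209.4557.

\bibitem{SSW} G. Smith, J. A. Smolin and A. Winter, ``The quantum capacity with symmetric side channels,'' {\sl IEEE Trans. Inf. Theory}, vol. 54, no. 9, 2008.

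\bibitem{WY} A. Winter and D. Yang, ``Potential capacities of quantum channels,'' {\sl IEEE Trans. Inf. Theory}, vol. 62, no. 3, 2016.

\bibitem{SY} G. Smith and J. Yard, ``Quantum communication with zero-capacity channels,'' {\sl Science}, vol. 321, 2008.

\bibitem{ZW} C. Zhu and X. Wang, ``Private communication via zero-private-capacity quantum channels,'' arXiv:2609.10520.

\bibitem{GHE} Uthirakalyani G, P. Halder and D. Elkouss, ``Private communication from Pauli channels with no privacy,'' arXiv:2609.20133.

\bibitem{BS} H. Boche and R. F. Schaefer, ``Capacity results and super-activation for wiretap channels with active wiretappers,'' {\sl IEEE Trans. Inf. Forensics Security}, vol. 8, no. 9, 2013.

\bibitem{ACM} A. Ac\'in, J. I. Cirac and Ll. Masanes, ``Multipartite bound information exists and can be activated,'' {\sl Phys. Rev. Lett.}, vol. 92, 107903, 2004.

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' {\sl IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.

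\bibitem{HIKR} S. Halevi, Y. Ishai, E. Kushilevitz and T. Rabin, ``Additive randomized encodings and their applications,'' in {\sl Proc. CRYPTO}, 2023.

\bibitem{BEGI} N. Bitansky, S. Erabelli, R. Garg and Y. Ishai, ``Shuffling is universal: Statistical additive randomized encodings for all functions,'' Cryptology ePrint Archive, Paper 2025/1442.

\bibitem{St} Y. Steinberg, ``Resolvability theory for the multiple-access channel,'' {\sl IEEE Trans. Inf. Theory}, vol. 44, no. 2, 1998.

\bibitem{FKN} U. Feige, J. Kilian and M. Naor, ``A minimal model for secure computation,'' in {\sl Proc. ACM STOC}, 1994.

\bibitem{CC} H. Chen and R. Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in {\sl Proc. CRYPTO}, 2006.

\bibitem{HIKN} D. Harnik, Y. Ishai, E. Kushilevitz and J. B. Nielsen, ``OT-combiners via secure computation,'' in {\sl Proc. TCC}, 2008.

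\bibitem{LS} T. Liu and S. Shamai (Shitz), ``A note on the secrecy capacity of the multiple-antenna wiretap channel,'' {\sl IEEE Trans. Inf. Theory}, vol. 55, no. 6, 2009.

\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. A. Levin and M. Luby, ``A pseudorandom generator from any one-way function,'' {\sl SIAM J. Comput.}, vol. 28, no. 4, 1999.

\bibitem{Cs} I. Csisz\'ar, ``Almost independence and secrecy capacity,'' {\sl Probl. Inf. Transm.}, vol. 32, no. 1, 1996.

\bibitem{HV} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' {\sl IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.

\bibitem{Cu} P. Cuff, ``Distributed channel synthesis,'' {\sl IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.

\bibitem{GS} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' {\sl J. Number Theory}, vol. 61, no. 2, 1996.

\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' {\sl IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.

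\end{thebibliography}
\end{document}
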